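# Fairness to Those Who Benefit: Hidden Constraints and Exact Limits for Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several fairness criteria for treatment rules compare groups within classes defined by the unknown conditional average treatment effect. We determine what these criteria cost when the rule is learned from data. A learner that meets one at the $\sqrt n$ rate must obey constraints that are absent from the population problem: two classes of one group that share an effect cutoff must be treated alike. A doubly robust estimator shows that there are no further constraints. As a result, equalized odds has a positive limiting price, available in closed form, even though the optimal policy satisfies it exactly. We also find, up to constants, the tolerance at which its minimax regret drops from a constant to zero, and we show that equal opportunity costs only a sharp logarithmic factor.

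## 1. Introduction

A natural demand on a treatment rule is that people who would benefit have the same chance of treatment in every group. It is equally natural to demand that people who would be harmed have the same chance of being spared. These are the causal versions of equal opportunity and equalized odds. Both appear to be free, since the welfare-optimal rule treats everyone in the first class and no one in the second.

However, the classes depend on the conditional average treatment effect (CATE), so membership is not observed even in the training sample. This paper asks which criteria of this kind can be learned, how accurately, and at what cost in welfare. The answer can differ from the population answer by an amount that does not vanish with the sample size.

### 1.1 Related Work

Kim and Zubizarreta (2023) estimate the CATE under fairness constraints and bound the regret of the resulting policy. One of their criteria, used in their case study, balances the score across groups among units with a positive CATE. They assume that this constraint can be estimated at the $\sqrt n$ rate. They verify this when the uniform error of the outcome regressions, raised to the margin exponent $\alpha$, is $O_{\mathbb P}(n^{-1/2})$. In our model a Lipschitz CATE that changes sign has $\alpha\le1$, so their condition requires parametric accuracy.

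Plečko and Bareinboim (2023) propose *benefit fairness*, which asks for equal treatment rates at each level of the CATE. Kallus and Zhou (2019) and Imai and Jiang (2023) condition on both potential outcomes, where the obstacle is identification. Our classes are identified.

With observed labels, equalized odds (Hardt et al., 2016) can be met at the $\sqrt n$ rate with vanishing excess risk (Woodworth et al., 2017). The impossibility theorem of Kleinberg et al. (2016) concerns the population and exempts equal base rates and perfect prediction. Ours is statistical and applies in both of those cases.

Functionals of the set of beneficiaries are known to be irregular. Chen, Chen and Gao (2025) estimate them at a one-dimensional nonparametric rate, and Munch and Gerds (2026) show that the distribution function of the CATE is not pathwise differentiable. Audibert and Tsybakov (2007) and Bonvini et al. (2023) give regret rates without fairness constraints. These results do not decide whether a constraint can be *enforced*, because the learner chooses the rule to which it applies.

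### 1.2 Contribution

Our contribution has two parts.

First, we solve the limiting problem for every finite collection of parity constraints between groups within intervals of the CATE. Theorems 3.1 and 3.2 show that the best attainable welfare, and the best attainable CATE risk, are those of an explicit *closure* of the criterion. This holds at each nondegenerate distribution in the model, and not only in the worst case. The closure adds nothing to the positive-balance criterion of Kim and Zubizarreta, which can therefore be enforced at the $\sqrt n$ rate with slowly converging nuisance estimates. For equalized odds, the closure makes treatment independent of whether a person benefits.

Second, we give sharp minimax results for the two basic criteria. Theorem 4.2 locates the critical tolerance for equalized odds, including its logarithmic factor. Theorem 4.3 gives the exact regret rate under equal opportunity. To our knowledge, neither the hidden constraints nor these regret results have appeared before.

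## 2. Setup and Framework

### 2.1 Treatment Effects and Policies

We observe $n$ independent copies of $(Y,A,S,X)\sim\mathbb P$. The outcome $Y$ lies in $[-1,1]$, the treatment $A$ is binary, the group $S$ takes finitely many values, and $X\in[0,1]^d$. Write
$$W=(S,X),\qquad \pi_a(W)=\mathbb P(A=a\mid W),\qquad \mu_a(W)=\mathbb E(Y\mid W,A=a).$$
Under consistency, no unmeasured confounding and positivity, the CATE is $\tau=\mu_1-\mu_0$.

A *score* is a real function of $W$. A *policy* is a score $g$ with values in $[0,1]$, read as a treatment probability. Its welfare is $\mathcal U(g)=\mathbb E Y^0+\mathbb E\{\tau(W)g(W)\}$, which is maximized by $g^*=\mathbf 1\{\tau>0\}$.

### 2.2 Motivating Example

Consider a randomized trial with noisy outcomes and two identical groups, in which $X$ is uniform on $[0,1]$ and $\tau=X-1/2$. The policy $g^*$ satisfies equalized odds and gains $1/8$ over treating no one.

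Take a thin strip of group 1 next to $X=1/2$, with mass somewhat larger than $n^{-1/2}$. The data cannot tell whether its members benefit, so a fair rule must be fair either way. For the treatment rate of beneficiaries to be insensitive to the strip, the strip must be treated at that rate. The same argument shows that it must be treated at the rate of non-beneficiaries. Hence the two rates agree.

The best such policy treats $X\in(1/4,1/2]\cup(3/4,1]$ and gains $1/16$. Half the value of targeting is lost, however large the sample.

### 2.3 Proposed Framework

Fix cutoffs $t_1<\dots<t_L$, and put $t_0=-\infty$ and $t_{L+1}=\infty$. A *cell* is a set $\Omega_j=\{S=s,\ t_k<\tau\le t_{k+1}\}$, with probability $p_j$. A *class* $\Omega_v$ is a union of consecutive cells of one group. Classes may overlap. Let $m_v(f)=\mathbb E\{f(W)\mid\Omega_v\}$.

A *criterion* is a graph $G$ whose vertices are classes. Each edge joins classes of different groups, and no vertex is isolated. The unfairness of $f$ is
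$$\Delta_G(f)=\max_{\{v,v'\}\text{ an edge of }G}|m_v(f)-m_{v'}(f)|.$$
The population programs for policies and for scores have values
$$\mathcal U^*(G)=\sup_{\Delta_G(g)=0}\mathcal U(g),\qquad 
\mathcal R^*(G)=\inf_{\Delta_G(f)=0}\|f-\tau\|_{2,\mathbb P}^2 .$$

**Definition 2.1 (Closure).** The closure $\overline G$ is obtained from $G$ by joining any two vertices of the same group whose intervals share a finite endpoint. We define $\Delta_{\overline G}$, $\mathcal U^*(\overline G)$ and $\mathcal R^*(\overline G)$ by the same formulas.

| Criterion | Intervals compared across groups | What the closure adds |
|---|---|---|
| Positive balance, or equal opportunity ($G_+$) | $(0,\infty)$ | Nothing |
| Positive balance with statistical parity | $(0,\infty)$ and $\mathbb R$ | Nothing |
| Equalized odds ($G_\pm$) | $(-\infty,0]$ and $(0,\infty)$ | Equal means for beneficiaries and non-beneficiaries |
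| Binned benefit fairness | Every $(t_k,t_{k+1}]$ | Equal means in all cells |

**Notation.** The Hölder norm $\|\cdot\|_\gamma$ bounds the derivatives up to order $\lceil\gamma\rceil-1$ and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest ones. We write $\mathbb P_n$ for an average over the subsample in use. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$. All bounds are for sufficiently large $n$. Finally,
$$r_n=(\log n/n)^{\gamma/(2\gamma+d)}.$$

## 3. Estimation and Its Limits

Nuisance estimates $\hat\pi_a,\hat\mu_a$ come from separate data and are treated as fixed. For known $\gamma>0$, $\alpha\in(0,1]$, $M$ and $b_n\to0$, the model $\mathcal P$ consists of the laws and nuisance estimates that satisfy the following.

- **(A1)** The density of $W$ lies in $[1/M,M]$, every $p_j\ge1/M$, and $\|\tau(s,\cdot)\|_\gamma\le M$ for all $s$.
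- **(A2)** $\mathbb P(|\tau-t_k|\le x)\le Mx^\alpha$ for all $x>0$ and $1\le k\le L$.
- **(A3)** For $a=0,1$, we have $\pi_a,\hat\pi_a\ge1/M$, $|\hat\mu_a|\le1$, and $\|\hat\pi_a-\pi_a\|_\infty\|\hat\mu_a-\mu_a\|_\infty\le b_n$.

In a randomized trial we may take $b_n=0$. The doubly robust pseudo-outcome
$$\Phi=\hat\mu_1(W)-\hat\mu_0(W)+\frac{2A-1}{\hat\pi_A(W)}\{Y-\hat\mu_A(W)\}$$
is bounded and satisfies $|\mathbb E(\Phi\mid W)-\tau|\le2Mb_n$.

Say that a connected component of $\overline G$ *spans* group $s$ if $\mathbf 1\{S=s\}$ is a linear combination of the indicators of its classes. Merge components that span a common group, and call the resulting sets of classes *blocks*. Let $\Gamma(v)$ be the block containing $v$.

Our estimator uses one third of the sample in each of three steps.

**Step 1 (Band).** Regress $\Phi$ on $W$, as in the DR-learner (Kennedy, 2023). Lemma A.1 gives $\tilde\tau$ with $\|\tilde\tau-\tau\|_\infty\le\epsilon_n=C(r_n+b_n)$ with high probability. Let $\hat\Omega_j$ and $\hat\Omega_v$ be the cells and classes defined by $\tilde\tau$. Call $\{S=s,\ |\tilde\tau-t_k|\le\epsilon_n\}$ the *strip* at $(s,t_k)$. Let $D_j$ be $\hat\Omega_j$ with all strips removed.

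**Step 2 (Pilot).** For a policy, maximize $\mathbb P_n(\tilde\tau f)$ over rules that threshold $\tilde\tau$ within each $\hat\Omega_j$, with randomization at the threshold. For a score, minimize $\mathbb P_n(f-\tilde\tau)^2$ over $f=\tilde\tau+\sum_j\beta_j\mathbf 1_{\hat\Omega_j}$ with $|\beta_j|\le2\sqrt M$. In both cases, require the sample version of $\Delta_{\overline G}(f)$ to be at most $C_0\epsilon_n^\alpha$, for a large constant $C_0$.

**Step 3 (Repair).** For each block $\Gamma$, let $c_\Gamma$ be the sample mean of $f$ over one of its classes $\hat\Omega_v$. On the strip at each finite endpoint of a class in $\Gamma$, replace $f$ by $c_\Gamma$. This is unambiguous by the definition of the closure. Then add constants $a_j$ on the sets $D_j$, chosen by Lemma A.2, so that the result $\hat f$ satisfies
$$\mathbb P_n\{(\hat f-c_{\Gamma(v)})\mathbf 1_{\hat\Omega_v}\}=0\quad\text{for every vertex }v.\tag{1}$$
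For a policy, return $\hat g=(\hat f+a)/(1+2a)$, where $a=\max_j|a_j|$.

If some $\mathbb P_n(D_j)$ is below $1/(2M)$ in Step 2 or 3, return the constant $1/2$ instead.

**Theorem 3.1 (The closure is attainable).** For every criterion $G$, uniformly over $\mathcal P$, the policy $\hat g$ and the score $\hat f$ satisfy
$$\mathbb E\Delta_{\overline G}(\hat g)+\mathbb E\Delta_{\overline G}(\hat f)\lesssim n^{-1/2},$$
$$\mathbb E\,\mathcal U(\hat g)\ge\mathcal U^*(\overline G)-C(r_n+b_n)^\alpha,\qquad
\mathbb E\|\hat f-\tau\|_{2,\mathbb P}^2\le\mathcal R^*(\overline G)+C(r_n+b_n)^\alpha .$$

The errors in estimating the CATE and the nuisance functions do not enter the fairness rate. The reason is that a unit whose membership in a class is in doubt receives the mean of that class, so its membership is irrelevant.

The next theorem shows that the added constraints cannot be avoided.

**Theorem 3.2 (The closure is necessary).** Let $\gamma\ge1$. Fix a law $\mathbb P$ that satisfies (A1) and (A2) and has $\operatorname{var}(Y\mid W,A=1)$ bounded away from zero. Let $\mathcal N$ consist of the laws that

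- have the same distribution of $(W,A)$ as $\mathbb P$,
- satisfy (A1) and (A2) with constant $25M$, and
- have a CATE within a fixed, arbitrarily small, positive Hölder distance of $\tau$.

Suppose that a sequence of learners $\hat f_n$ satisfies
$$\sup_{\mathcal N}\mathbb E\Delta_G(\hat f_n)\le\delta_n=o\big(n^{-\gamma/(2\gamma+\alpha)}\big).$$
Then $\Delta_{\overline G}(\hat f_n)\to0$ in probability under $\mathbb P$. Consequently, for policies and for scores respectively,
$$\limsup_n\mathbb E\,\mathcal U(\hat f_n)\le\mathcal U^*(\overline G),\qquad 
\liminf_n\mathbb E\|\hat f_n-\tau\|_{2,\mathbb P}^2\ge\mathcal R^*(\overline G).$$

These learners are arbitrary. They may be randomized and may be designed with knowledge of $\mathbb P$.

Suppose the propensity score is known, or is estimated with a known uniform error bound that tends to zero. Then Theorem 3.1 applies on all of $\mathcal N$. The two theorems therefore identify the exact limits for every tolerance from $Cn^{-1/2}$ up to $o(n^{-\gamma/(2\gamma+\alpha)})$.

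## 4. Regret Bounds and the Fairness–Welfare Tradeoff

We first compute the price of the hidden constraints. Let $Q_j$ be the quantile function of $\tau$ in cell $j$. When $0$ is a cutoff, put
$$Q^+=\sum_{j:\ \tau>0\text{ on }\Omega_j}p_jQ_j,\qquad Q^-=-\sum_{j:\ \tau\le0\text{ on }\Omega_j}p_jQ_j .$$

**Corollary 4.1.** Assume (A1) and (A2). Let $G$ be equalized odds, or binned benefit fairness with $0$ among the cutoffs. Then $\mathcal U^*(G)=\mathcal U(g^*)$, whereas
$$\mathcal U(g^*)-\mathcal U^*(\overline G)=\int_0^1\min\{Q^+(x),Q^-(x)\}\,dx>0.$$
If $\tau$ varies by at most $\omega$ within each cell, then $\mathcal U^*(\overline G)\le\max(\mathbb EY^0,\mathbb EY^1)+\omega$.

With fine bins, benefit fairness at the $\sqrt n$ rate thus leaves almost no gain over treating everyone or no one.

We next let the tolerance vary. For the rest of this section there are two groups and the single cutoff $0$. We assume that $\alpha\gamma<d$ and that $M$ exceeds a constant depending on $(\alpha,\gamma,d)$. Define
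$$\mathfrak R_n(G,\delta)=\inf\Big\{\sup_{\mathcal P}\mathbb E[\mathcal U(g^*)-\mathcal U(\hat g)]\ :\ \sup_{\mathcal P}\mathbb E\Delta_G(\hat g)\le\delta\Big\},\qquad 
\delta_n^*=\Big(\frac{r_n}{\log n}+b_n\Big)^{\alpha}.$$

**Theorem 4.2 (Equalized odds).** There are constants $c,C>0$ such that
$$\mathfrak R_n(G_\pm,\delta)\ge c\quad\text{if }\delta\le c\,\delta_n^*,\qquad\quad
\mathfrak R_n(G_\pm,\delta)\le C(r_n+b_n)^\alpha\quad\text{if }\delta\ge C\delta_n^*.$$

**Theorem 4.3 (Equal opportunity).** Fix $\kappa>0$ and $D\ge1$. Uniformly over $n^{-D}\le\delta\le n^{-\kappa}\delta_n^*$,
$$\mathfrak R_n(G_+,\delta)\asymp(r_n+b_n)^{1+\alpha}.$$
The rate is attained by $\mathbf 1\{\tilde\tau>-\epsilon_n\}$, which is exactly fair with probability at least $1-n^{-D}$.

For small $\kappa$, this range includes $\delta=n^{-1/2}$. When $b_n=0$, an unconstrained plug-in rule has regret $O(n^{-(1+\alpha)\gamma/(2\gamma+d)})$ (Audibert and Tsybakov, 2007; Bonvini et al., 2023). Equal opportunity thus replaces $n$ by $n/\log n$ in the usual rate. At the same tolerances, equalized odds makes consistent policy learning impossible.

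## 5. Discussion

When a fairness criterion refers to treatment effects, its population program can understate its cost. The program that describes what can be learned at the $\sqrt n$ rate is the closure.

The closure also suggests a remedy: leave a gap between the protected classes. If only $\{\tau>\epsilon_n\}$ and $\{\tau\le-\epsilon_n\}$ are protected, then $\mathbf 1\{\tilde\tau>0\}$ is exactly fair with high probability.

Our results have limitations. The estimators use known bounds on the smoothness and on the uniform nuisance error. Theorems 4.2 and 4.3 do not cover $\alpha\gamma\ge d$, and we do not claim that the regret bound above the threshold in Theorem 4.2 is sharp. The term $b_n$ is unavoidable under (A3), but it may be reducible if the nuisance functions are also smooth.

---

# Appendix

We write $r=r_n$ and $b=b_n$. The function $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$.

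## A. Preliminary Lemmas

Take a subsample of size $n'\le n$, or of Poisson size with mean $n'$, and a grid of cubes of side $h$ with $n'h^d\ge n^c$. Within each group and cube, regress $\Phi$ on the polynomials of degree at most $\lceil\gamma\rceil-1$. Use a basis that is orthonormal for the uniform law on the cube. Return $0$ on that cube unless the Gram matrix, divided by $n'h^d$, has all its eigenvalues in $[1/(2M),2M]$. Call the result $T_h$.

**Lemma A.1.** Uniformly in $w$,
$$|\mathbb ET_h(w)-\tau(w)|\lesssim h^\gamma+b,\qquad \mathbb E\{T_h(w)-\tau(w)\}^2\lesssim(h^\gamma+b)^2+(n'h^d)^{-1}.$$
Let $\tilde\tau$ be $T_h$ truncated to $[-2,2]$, with $n'\asymp n$ and $h^\gamma\asymp r$. For each $D$, the constant in $\epsilon_n$ can be chosen so that $\mathbb P(\|\tilde\tau-\tau\|_\infty>\epsilon_n)\le n^{-D}$.

*Proof.* The normalized Gram matrix has an expectation with eigenvalues in $[1/M,M]$. By Bernstein's inequality and a union bound, all cubes pass the test except with probability $e^{-n^{c'}}$.

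In a cube that passes, $T_h(w)$ is a weighted sum of $O(n'h^d)$ pseudo-outcomes with weights $O(1/(n'h^d))$, and the weights reproduce polynomials. Taylor's theorem bounds the conditional bias by $C(h^\gamma+b)$, and the conditional variance is $O(1/(n'h^d))$. The uniform bound follows from Hoeffding's inequality for each fitted coefficient and a union bound. ∎

**Lemma A.2.**

(i) Within a block, the means $m_v(f)$ differ by at most $C\Delta_{\overline G}(f)$.

(ii) Let $Q$ be a probability measure, let $c_\Gamma$ be constants indexed by the blocks, and put $\rho_v=Q\{(f-c_{\Gamma(v)})\mathbf 1_{\Omega_v}\}$. Then the equations
$$\sum_{j\subset v}x_j=-\rho_v\quad\text{for all vertices }v$$
are solvable, and the least-norm solution satisfies $\max_j|x_j|\lesssim\max_v|\rho_v|$. The same holds with $\hat\Omega_v$ in place of $\Omega_v$.

In Step 3 we apply (ii) with $Q=\mathbb P_n$ to the function modified on the strips, and set $a_j=x_j/\mathbb P_n(D_j)$.

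*Proof.* (i) Within a component, sum the gaps along a path. If a component spans $s$, write $\mathbf 1\{S=s\}=\sum\lambda_v\mathbf 1_{\Omega_v}$ and integrate $f$ against both sides. This puts the means of that component within $C\Delta_{\overline G}(f)$ of $\mathbb E(f\mid S=s)$, and the claim follows.

(ii) We must show that $\sum_v\lambda_v\rho_v=0$ whenever $\sum_v\lambda_v\mathbf 1_{\Omega_v}=0$. It suffices to treat a relation among the classes of one group $s$.

Let $\phi_K$ be the part of the relation that comes from component $K$. All classes of group $s$ with an endpoint at a given cutoff lie in one component. Hence no $\phi_K$ jumps at any cutoff, and each $\phi_K$ is constant on the group. These constants sum to zero. The components with $\phi_K\ne0$ span $s$, so they share one value $c_\Gamma$. Therefore
$$\sum_v\lambda_v\rho_v=-c_\Gamma\,Q(S=s)\sum_K\phi_K=0.$$
The norm bound holds because the coefficient matrix depends only on $G$. ∎

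## B. A Debiased Indicator of Benefit

The next lemma is used only for the upper bound in Theorem 4.2. It builds on the polynomial approximation method of Lepski et al. (1999) and Han et al. (2020). Their single-bandwidth estimators work at the scale $(n\log n)^{-\gamma/(2\gamma+d)}$. To reach the finer scale $r/\log n$, we telescope over bandwidths, as in multilevel Monte Carlo (Giles, 2008).

**Lemma B.1.** Let $\alpha\gamma<d$ and let $0$ be a cutoff. For any given function $\xi$ with $|\xi|\le1$, the quantity $\mathbb E[\xi(W)\mathbf 1\{\tau>0\}]$ can be estimated with mean absolute error $O(\delta_n^*)$, uniformly over $\mathcal P$ and $\xi$.

*Proof.* Fit $\tilde\tau$ on one third of the sample. Condition on it, and assume that $\|\tilde\tau-\tau\|_\infty\le\epsilon_n$. We build a surrogate $\hat H$ for $\mathbf 1\{\tau>0\}$ on the second third, average $\xi\hat H$ over the last third, and truncate to $[-1,1]$. Because of the truncation, events of probability $O(1/n)$ can be ignored.

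If $b\ge r$, then $\hat H=\mathbf 1\{\tilde\tau>0\}$ suffices by (A2). So let $b<r$. We use this indicator outside $U=\{|\tilde\tau|\le\epsilon_n\}$, where it is correct. Note that $\mathbb P(U)\lesssim r^\alpha$.

For a small constant $c_1$, set $K=\lceil\min(c_1\log n,\,r/b)\rceil$. Then $b\le2r/K$ and $(r/K)^\alpha\lesssim\delta_n^*$. The remaining constants in this proof do not depend on $c_1$.

*Increments.* Take nested grids of side $h_j=2^{-j}h_0$, where $h_0^\gamma\asymp r$ and $0\le j\le J=\lceil\gamma^{-1}\log_2K\rceil$. Form $\lfloor\log n\rfloor$ disjoint folds with independent Poisson sizes of mean $n'=n/(6\log n)$. They fit in the second third except with exponentially small probability. Observe that $(n'h_0^d)^{-1}\asymp r^2$.

For each pair $(j,a)$ needed below, use a separate fold to compute $Z_{j,a}=T_{h_j}-T_{h_{j-1}}$, where $T_{h_{-1}}$ means $\tilde\tau$. By Lemma A.1, at each point $w$ the mean $d_j=\mathbb EZ_{j,a}$ and the function $\bar\tau=\tilde\tau+\sum_jd_j=\mathbb ET_{h_J}$ satisfy
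$$|d_j|\lesssim r2^{-j\gamma},\qquad(\mathbb EZ_{j,a}^2)^{1/2}\lesssim r2^{jd/2},\qquad|\bar\tau-\tau|\lesssim r/K.$$
Choose $\bar r\asymp r$ so that $|\bar\tau|\le\bar r$ on $U$.

*Approximation.* Convolve the $2\pi$-periodic indicator of $(0,\pi)$ with the probability kernel proportional to $\{\sin(Kx/2)/\sin(x/2)\}^4$. This gives $H(x)=\sum_{|l|\le2K}H_le^{ilx}$ with $|H_l|\le1$ and $0\le H\le1$. The tail of the kernel gives
$$|H(x)-\mathbf 1\{x>0\}|\lesssim(1+K|x|)^{-3}\quad\text{for }|x|\le1.$$
Hence $|H(\bar\tau/\bar r)-\mathbf 1\{\tau>0\}|\lesssim(1+K|\tau|/r)^{-3}$ on $U$. By (A2), this bound integrates to $O((r/K)^\alpha)$.

*The surrogate.* Choose $x_j=CK2^{-j\gamma}$ so that $|ld_j/\bar r|\le x_j$ for all $|l|\le2K$, and put $k_j=\lceil e^2x_j+3\log K+j\rceil$. On $U$, define
$$\hat H=\operatorname{Re}\sum_{|l|\le2K}H_le^{il\tilde\tau/\bar r}\prod_{j=0}^JF_{j,l},\qquad 
F_{j,l}=\sum_{p=0}^{k_j-1}\frac{(il/\bar r)^p}{p!}\prod_{a=1}^pZ_{j,a}.$$
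We have $\sum_j(j+1)k_j\lesssim K+\log^3(K+1)\lesssim K$, so there are enough folds when $c_1$ is small.

*Bias.* The mean of $F_{j,l}$ is a Taylor polynomial of $e^{ild_j/\bar r}$. Its error is at most $x_j^{k_j}/k_j!\le e^{-k_j}\le e^{-j}K^{-3}$. The factors are independent across $j$, so
$$|\mathbb E\hat H-H(\bar\tau/\bar r)|\lesssim K^{-2}\quad\text{on }U.$$
The total bias is therefore $O((r/K)^\alpha+r^\alpha K^{-2})=O((r/K)^\alpha)$.

*Variance.* Put $y_j=CK2^{jd/2}$. By Minkowski's inequality,
$$(\mathbb E|F_{j,l}|^2)^{1/2}\le\sum_{p<k_j}\frac{y_j^p}{p!}\le\max(1,y_j/k_j)^{k_j}e^{k_j}\le e^{C(j+1)k_j}.$$
Thus $\mathbb E\hat H(w)^2\le e^{CK}\lesssim n^{Cc_1}$.

Because the fold sizes are Poisson, the restrictions of $\hat H$ to different cubes $Q$ of side $h_0$ are independent. Consequently
$$\operatorname{var}\Big(\int\xi\hat H\,d\mathbb P\Big)\lesssim n^{Cc_1}\sum_Q\mathbb P(Q\cap U)^2\lesssim n^{Cc_1}r^{\alpha+d/\gamma}.$$
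The final sample average adds variance $O(n^{Cc_1-1})$. Since $d/\gamma>\alpha$, both terms are $o((r/\log n)^{2\alpha})$ when $c_1$ is small. ∎

## C. A Least Favorable Family

Let $W$ be uniform on $\{0,1\}\times[0,1]^d$ and let $Y\in\{-1,1\}$. The *trial with CATE $\tau$* has $\pi_a=1/2$ and $\mu_1=-\mu_0=\tau/2$. Unless stated otherwise, we take $\hat\pi_a=1/2$ and $\hat\mu_a=0$, so that (A3) holds.

For small $u>0$, put $R=u^{\alpha/d}$ and $h=u^{1/\gamma}$. Since $\alpha\gamma<d$, we have $h/R\to0$ as $u\to0$. Let $x_0=(1/4,\dots,1/4)$ and $\chi_R(x)=\chi((x-x_0)/R)$. Place $N\asymp(R/h)^d$ disjoint balls $B(o_i,3h)$ inside $B(x_0,R)$, so that $Nh^d\asymp u^\alpha$.

Given $\theta_i\in[-1/2,1/2]$ and $z_i\in B(o_i,h)$, write $y_i=(x-z_i)/h$. With $x_1$ the first coordinate of $x$, define
$$\tau(0,x)=c_0(x_1-\tfrac12),$$
$$\tau(1,x)=c_0\Big[|x-x_0|^{d/\alpha}(x_1-\tfrac12)(1-\chi_R)-u\chi_R+u\sum_i(1+\theta_i-|y_i|^{d/\alpha})\chi(y_i)\Big].$$
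The constant $c_0\le1$ is chosen so that $|\tau|\le1/2$.

*Smoothness.* The function $|y|^{d/\alpha}\chi(y)$ is $\gamma$-Hölder because $d/\alpha>\gamma$. Its rescaled copies, and those of $\chi$, have norms of order at most $uR^{-\gamma}\le1$ or $uh^{-\gamma}=1$. The summands have disjoint supports, so the Hölder norm of $\tau$ is bounded.

*Margin.* Outside $B(x_0,R)$ we have $|\tau(1,x)|\gtrsim|x-x_0|^{d/\alpha}|x_1-1/2|$. The sublevel set at height $t$ therefore has volume $O(t^\alpha)$ in that region.

Inside $B(x_0,R)$, the CATE equals $c_0u(\theta_i-|y_i|^{d/\alpha})$ where $|y_i|\le1$, and is at most $-c_0u/2$ elsewhere. For $t<c_0u/2$, the sublevel set there has volume $O(Nh^d(t/u)^\alpha)=O(t^\alpha)$, by subadditivity of $x\mapsto x^\alpha$. For larger $t$, the whole ball has volume $O(t^\alpha)$.

*Beneficiaries.* In group 0 the beneficiaries are $\{x_1>1/2\}$. In group 1 they also include the set
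$$\mathcal H=\bigcup_iB\big(z_i,h(\theta_i)_+^{\alpha/d}\big),\qquad\text{of volume }V=v_dh^d\sum_i(\theta_i)_+^\alpha,$$
where $v_d$ is the volume of the unit ball. Every cell has probability at least $1/8$. Thus (A1) and (A2) hold for large $M$.

The first lemma below is a moment-matching bound (Lepski et al., 1999; Cai and Low, 2011). The second uses the random-sign construction of Robins et al. (2009) and Balakrishnan et al. (2023).

**Lemma C.1.** Let $\nu_0,\nu_1$ be laws on $[-\sigma,\sigma]$, with $\sigma\le1/2$, that have the same first $k$ moments. Draw the $\theta_i$ independently from $\nu_0$ or from $\nu_1$, and draw $z$ independently from a common law. The two resulting laws of the trial sample are within total variation distance
$$N\Big(\sum_{p>k}\Lambda^p/p!\Big)^{1/2}+Ne^{-cnh^d},\qquad\text{where }\Lambda=Cnh^du^2\sigma^2.$$

*Proof.* Condition on $z$ and on all covariates and treatments. Except with probability $Ne^{-cnh^d}$, each ball contains at most $Cnh^d$ observations.

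In ball $i$, the likelihood ratio of the outcomes relative to $\theta_i=0$ is $\prod_l(1+\theta_i\xi_l)$. Under $\theta_i=0$, the $\xi_l$ are independent and centered, with variances at most $2u^2$. The coefficients of the powers $\theta_i^p$ are therefore orthogonal, with second moments at most $(Cnh^du^2)^p/p!$. The terms with $p\le k$ cancel between the two mixtures. Apply the Cauchy–Schwarz inequality and sum over the balls, which are conditionally independent. ∎

**Lemma C.2.** Let $u=b>0$ and fix $z$. Let $\tau$ and $\tau'$ correspond to $\theta\equiv-1/2$ and $\theta\equiv1/2$. Take $\hat\pi_a=1/2$ and $\hat\mu_1=-\hat\mu_0=\tau/2$. Then the law of the trial sample with CATE $\tau$ is arbitrarily close in total variation to a mixture of sample laws from $\mathcal P$ with CATE $\tau'$.

*Proof.* Let $\lambda(W)$ take independent random signs on the sets of a fine partition. Put
$$\pi_1=\frac12+\frac{\lambda(\tau'-\tau)}{4\sqrt b},\qquad\mu_1=\frac{\tau'}2-\lambda\sqrt b,\qquad\mu_0=-\frac{\tau'}2-\lambda\sqrt b .$$
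The CATE is $\tau'$, and (A3) holds because $\|\tau'-\tau\|_\infty\le b$.

Averaged over $\lambda$, the quantities $\pi_1$, $\pi_1\mu_1$ and $\pi_0\mu_0$ equal $1/2$, $\tau/4$ and $-\tau/4$. These determine the law of $(A,Y)$ given $W$, and they agree with the trial. So the two sample laws agree unless two observations fall in the same set. The probability of this tends to zero as the partition is refined. ∎

## D. Proofs

### D.1 Proof of Theorem 3.1

All outputs are bounded, so events of probability $O(1/n)$ can be ignored. Assume that $\|\tilde\tau-\tau\|_\infty\le\epsilon_n$. By (A2), the strips have total probability $O(\epsilon_n^\alpha)$. In particular, every $\mathbb P_n(D_j)$ is at least $1/(2M)$ except with exponentially small probability.

*Fairness.* The sets $\Omega_v$ and $\hat\Omega_v$ differ only within the strips at the endpoints of $v$, and there $\hat f=c_{\Gamma(v)}$. By (1),
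$$\mathbb P(\Omega_v)\{m_v(\hat f)-c_{\Gamma(v)}\}=\mathbb P\{(\hat f-c_{\Gamma(v)})\mathbf 1_{\hat\Omega_v}\}=(\mathbb P-\mathbb P_n)\{(\hat f-c_{\Gamma(v)})\mathbf 1_{\hat\Omega_v}\}.$$
Given the first two subsamples, the integrand is a combination, with bounded coefficients, of a fixed number of fixed bounded functions. The right side therefore has mean absolute value $O(n^{-1/2})$. Every edge of $\overline G$ lies within a block, which gives the fairness bound. The final affine map for policies can only reduce the gaps.

*Value.* The function classes in Step 2 are bounded and of VC type. With probability $1-O(1/n)$, their sample averages are uniformly within $C(\log n/n)^{1/2}\lesssim\epsilon_n^\alpha$ of their expectations. Hence the sample objectives and gaps are uniformly within $C\epsilon_n^\alpha$ of the true ones.

Take any policy $g$ with $\Delta_{\overline G}(g)=0$. On each $\hat\Omega_j$, replace it by the threshold rule in $\tilde\tau$ that has the same integral. This does not decrease $\mathbb E(\tilde\tau g)$, so it loses at most $2\epsilon_n$ in welfare. The new rule is feasible in Step 2 when $C_0$ is large.

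For scores, the constraints depend only on cell means, so the population optimum has the form $\tau+\sum_j\beta_j\mathbf 1_{\Omega_j}$. Comparison with the feasible score $0$ gives $\sum_jp_j\beta_j^2\le4$. Thus $\tilde\tau+\sum_j\beta_j\mathbf 1_{\hat\Omega_j}$ is feasible in Step 2, and its risk is at most $\mathcal R^*(\overline G)+C\epsilon_n^\alpha$.

In both cases, the pilot is at most $C\epsilon_n^\alpha$ worse than the optimum, and $\Delta_{\overline G}(f)\lesssim\epsilon_n^\alpha$. Lemma A.2 then gives $\max_j|a_j|\lesssim\epsilon_n^\alpha$ with probability $1-O(1/n)$. So Step 3 changes the pilot by $O(\epsilon_n^\alpha)$ in $L_1(\mathbb P)$. Both objectives are Lipschitz in this norm over uniformly bounded functions. ∎

### D.2 Proof of Theorem 3.2

Let $v,v'$ be vertices in group $s$ with a common finite endpoint $t$. Put $h=n^{-1/(2\gamma+\alpha)}$, and choose $\zeta_0$ with $\delta_n=o(\zeta_0)$ and $\zeta_0=o(h^\gamma)$. For a value $\zeta\in[\zeta_0,2\zeta_0]$ chosen below, define
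$$\tau'=\tau+\zeta\,\chi\Big(\frac{\tau-t}h\Big)\mathbf 1\{S=s\},\qquad
\frac{d\mathbb P'}{d\mathbb P}=1+\frac{A(\tau'-\tau)(Y-\mu_1)}{\operatorname{var}(Y\mid W,A=1)}.$$
For large $n$, $\mathbb P'$ is a probability law with CATE $\tau'$ and the same law of $(W,A)$ as $\mathbb P$. By (A2), the chi-squared divergence of $\mathbb P'$ from $\mathbb P$ is $O(\zeta^2h^\alpha)=o(1/n)$. The total variation distance between the two sample laws therefore tends to zero.

*The alternative belongs to $\mathcal N$.* Since $\gamma\ge1$, the chain rule gives $\|\tau'-\tau\|_\gamma\lesssim\zeta h^{-\gamma}\to0$. The cell probabilities change by $o(1)$, so (A1) holds with the larger constant.

The law of $\tau$ gives mass at most $3M\zeta_0^\alpha$ to $[t-3\zeta_0,t]$. By the Hardy–Littlewood maximal inequality for this restricted measure, some $\zeta\in[\zeta_0,2\zeta_0]$ satisfies
$$\mathbb P(|\tau+\zeta-t|\le x)\le24M\zeta_0^{\alpha-1}x\le24Mx^\alpha\quad\text{for all }x\le\zeta_0 .$$
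The other groups add at most $Mx^\alpha$, and the CATE is unchanged near the other cutoffs. For $x>\zeta_0$, the event $|\tau'-t_k|\le x$ implies $|\tau-t_k|\le3x$. Thus (A2) holds with constant $25M$.

*The set that changes cell.* Since $\zeta\le h$, the units that change cell are exactly
$$B=\{S=s,\ t-\zeta<\tau\le t\}.$$
By (A1), (A2) and continuity, there are two fixed balls of equal radius on which $\tau(s,\cdot)<t-c$ and $\tau(s,\cdot)>t$, respectively. Join them by parallel segments. Since $\tau(s,\cdot)$ is Lipschitz, each segment has length at least $c'\zeta$ inside $B$. Fubini's theorem gives $\mathbb P(B)\gtrsim\zeta$.

*The hidden constraint.* Choose neighbors of $v$ and $v'$ in $G$, and let $a$ and $a'$ be the means of $\hat f_n$ on them. These neighbors lie outside group $s$, so $a$ and $a'$ are the same functions of the data under both laws.

Let $\Delta$ and $\Delta'$ be the values of $\Delta_G(\hat f_n)$ computed with the classes of $\mathbb P$ and of $\mathbb P'$. The integral of $\hat f_n-a$ over class $v$ has absolute value at most $\Delta$ for the first version of the class, and at most $\Delta'$ for the second. The two versions differ exactly by $B$. The same applies to $v'$, and so
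$$\Big|\int_B(\hat f_n-a)\,d\mathbb P\Big|\le\Delta+\Delta',\qquad\Big|\int_B(\hat f_n-a')\,d\mathbb P\Big|\le\Delta+\Delta'.$$
Subtracting gives $\mathbb P(B)|a-a'|\le2(\Delta+\Delta')$, and hence
$$|m_v(\hat f_n)-m_{v'}(\hat f_n)|\le2\Delta+C(\Delta+\Delta')/\zeta .$$
By Markov's inequality, $\Delta/\zeta\to0$ in probability under $\mathbb P$, and $\Delta'/\zeta\to0$ in probability under $\mathbb P'$. The total variation bound transfers the second statement to $\mathbb P$. There are finitely many added edges, so $\Delta_{\overline G}(\hat f_n)\to0$ in probability.

*The values.* Apply Lemma A.2 with $Q=\mathbb P$, taking each $c_\Gamma$ to be one of the class means in its block. Adding $x_j/p_j$ on cell $j$ makes $\hat f_n$ exactly fair for $\overline G$ and changes it uniformly by at most $C\Delta_{\overline G}(\hat f_n)$. For a policy, rescale as in Step 3. It follows that, for policies and scores respectively,
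$$\mathcal U(\hat f_n)\le\mathcal U^*(\overline G)+C\Delta_{\overline G}(\hat f_n),\qquad
\|\hat f_n-\tau\|_{2,\mathbb P}\ge\mathcal R^*(\overline G)^{1/2}-C\Delta_{\overline G}(\hat f_n).$$
Bounded convergence and Fatou's lemma complete the proof. ∎

### D.3 Proof of Corollary 4.1

The policy $g^*$ is fair for $G$ and gains $\int_0^1Q^+$ over $\mathbb EY^0$.

The closure is connected, so it requires a common treatment rate $c$ in all cells. Given $c$, it is optimal to treat the top fraction $c$ of each cell, which gains $\int_{1-c}^1(Q^+-Q^-)$. The integrand $\sum_jp_jQ_j$ is nondecreasing, so the best gain is $\int_0^1(Q^+-Q^-)_+$.

Subtraction gives the formula. The integral is positive because $Q^+$ and $Q^-$ are positive on $(0,1)$. For the last claim, $Q^+-Q^-$ has mean $\mathbb E\tau$ and varies by at most $\omega$. ∎

### D.4 Proof of Theorem 4.2

Write $m_{s,+}$ and $m_{s,-}$ for the means over the beneficiaries and non-beneficiaries of group $s$.

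*Upper bound.* Fit $g_0=\mathbf 1\{\tilde\tau>0\}$ on half of the sample. Its error rates are $e_{s,+}=1-m_{s,+}(g_0)$ and $e_{s,-}=m_{s,-}(g_0)$. With probability $1-O(1/n)$, they are all at most $\bar e=M^2\epsilon_n^\alpha$.

Each rate is a ratio with denominator at least $1/M$. Its numerator and denominator are quantities covered by Lemma B.1, or differences between such quantities and ordinary means. The other half of the sample therefore gives estimates $\hat e_{s,\pm}\in[0,\bar e]$ with mean absolute error $O(\delta_n^*)$.

In the manner of Hardt et al. (2016), define on group $s$
$$\hat g=\bar e+\lambda_s(g_0-\hat e_{s,-}),\qquad\lambda_s=\frac{1-2\bar e}{1-\hat e_{s,+}-\hat e_{s,-}}\le1 .$$
Then $\hat g\in[0,1]$ and $|\hat g-g_0|\le\bar e$. Moreover,
$$m_{s,-}(\hat g)=\bar e+\lambda_s(e_{s,-}-\hat e_{s,-}),\qquad m_{s,+}(\hat g)=1-\bar e-\lambda_s(e_{s,+}-\hat e_{s,+}).$$
So the expected unfairness is $O(\delta_n^*)$ and the expected regret is $O(\epsilon_n^\alpha)$.

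*Lower bound.* In the family of Appendix C, the quantities $m_\pm=m_{0,\pm}(\hat g)$ and $\bar g=\int\hat g(1,x)\,dx$ are computable from the data. The regret incurred in group 0 alone is at least
$$c\{(1-m_+)^2+m_-^2\}.\tag{2}$$
The share of beneficiaries in group 1 is $1/2+V$, so
$$|\bar g-m_--(\tfrac12+V)(m_+-m_-)|\le\Delta_{G_\pm}(\hat g).$$

Suppose that the worst-case regret is below a sufficiently small constant. By (2) and Markov's inequality, with probability at least $0.8$ we have both $m_+-m_-\ge1/2$ and $\Delta_{G_\pm}(\hat g)\le10\delta$. On this event, $(\bar g-m_-)/(m_+-m_-)-1/2$ estimates $V$ to within $20\delta$.

We now exhibit two priors whose sample laws are at total variation distance $o(1)$, and under which $V$ lies, with probability tending to one, in two sets separated by $c\delta_n^*$. This contradicts the preceding paragraph when $40\delta<c\delta_n^*$.

If $b\ge r/\log n$, Lemma C.2 supplies the priors, with $V=0$ under one and $V\asymp b^\alpha$ under the other.

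Otherwise take $u=r$, so that $nh^du^2=\log n$, and let $k=\lceil C_1\log n\rceil$. Bernstein (1938) showed that the best uniform approximation of $|x|^\alpha$ on $[-1,1]$ by polynomials of degree $k$ has error at least $c_\alpha k^{-\alpha}$. The same order holds for $x_+^\alpha$, since $|x|^\alpha=x_+^\alpha+(-x)_+^\alpha$. By the Hahn–Banach and Riesz theorems, there are laws $\nu_0,\nu_1$ on $[-1/2,1/2]$ with equal first $k$ moments and
$$\int\theta_+^\alpha\,d(\nu_1-\nu_0)\gtrsim k^{-\alpha}.$$
For large $C_1$, the bound in Lemma C.1 tends to zero. The two prior means of $V$ differ by at least $c(r/\log n)^\alpha$. Its standard deviations are $O(r^\alpha N^{-1/2})$, which is negligible because $N\asymp r^{\alpha-d/\gamma}$ grows polynomially in $n$. ∎

### D.5 Proof of Theorem 4.3

*Upper bound.* When $\|\tilde\tau-\tau\|_\infty\le\epsilon_n$, the rule $\mathbf 1\{\tilde\tau>-\epsilon_n\}$ treats every beneficiary, so its unfairness is zero. It errs only where $-2\epsilon_n\le\tau\le0$. Its expected regret is at most $M(2\epsilon_n)^{1+\alpha}+2n^{-D}$.

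*Lower bound when $b\ge r$.* The two CATEs in Lemma C.2 have opposite signs and magnitudes at least $c_0b/4$ on the set $\bigcup_i\{|y_i|^{d/\alpha}\le1/4\}$. This set has volume of order $b^\alpha$. Every learner therefore has regret at least $cb^{1+\alpha}$ under one of the two priors.

*Lower bound when $b<r$.* We show that a fair learner must treat very small sets of beneficiaries that it cannot locate, and hence must also treat their surroundings.

We may assume that $\kappa\le1/2$ and that the worst-case regret is at most $r^{1+\alpha}$. Take $u=c_2r$, with $c_2$ chosen below, and $\sigma=n^{-\kappa/2}$. Draw the $z_i$ independently and uniformly from $B(o_i,h)$.

For a constant $k$, put weight $2^{-k}\binom{k+1}{j}$ at the point $\sigma(1-2j)/(2k+1)$, for $j=0,\dots,k+1$. Let $\nu_0$ use the odd indices and $\nu_1$ the even ones. These are probability laws with equal first $k$ moments, by the finite difference identity. The law $\nu_0$ has only negative atoms. The law $\nu_1$ has a single positive atom $\theta^+=\sigma/(2k+1)$, of mass $2^{-k}$. For large $k$, Lemma C.1 bounds the total variation distance by $1/n$.

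Let $q=1-\hat g(1,\cdot)$, $e=1-m_{0,+}(\hat g)$, and $T=\int_{x_1>1/2}(q-e)\,dx$. Then $T$ is a statistic with $|T|\le1$, and
$$\Big|T+\int_{\mathcal H}(q-e)\,dx\Big|\le\Delta_{G_+}(\hat g).$$
Under $\nu_0$ the set $\mathcal H$ is empty, so $\mathbb E|T|\le\delta$. Under $\nu_1$ it follows that $\mathbb E|T|\le\delta+1/n$. From now on, expectations are under $\nu_1$.

Let $\upsilon=v_dh^d(\theta^+)^\alpha$ be the volume of one ball of $\mathcal H$. Then
$$\mathbb E\int_{\mathcal H}q\,dx\le2\delta+1/n+N\upsilon\,\mathbb Ee .$$
Here $2\delta+1/n\lesssim r^\alpha n^{-\kappa}$ and $N\upsilon\gtrsim r^\alpha n^{-\kappa/2}$, while (2) gives $\mathbb Ee\lesssim r^{1/2}$. Let $\bar q(z)$ be the average of $q$ over the ball of volume $\upsilon$ centered at $z$. We obtain
$$\frac1N\sum_i\mathbb E\{\bar q(z_i)\mid\theta_i=\theta^+\}=O(n^{-\kappa'}),\tag{3}$$
where the exponent $\kappa'>0$ does not depend on $c_2$.

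Let $z_i'$ be an independent copy of $z_i$. Given all the parameters, compare the sample law $P$ with the law $P'$ obtained by replacing $(\theta_i,z_i)$ with $(\theta^+,z_i')$. The two CATEs differ by $O(u)$ on a set of volume $O(h^d)$. For small $c_2$,
$$\mathbb E_{P'}(dP/dP')^2\le\exp(Cnh^du^2)=\exp\big(Cc_2^{2+d/\gamma}\log n\big)\le n^{\kappa'/2}.$$
Since $0\le\bar q\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_P\,\bar q(z_i')\le\{n^{\kappa'/2}\,\mathbb E_{P'}\bar q(z_i')\}^{1/2}.$$
Average over the parameters and over $i$. By Jensen's inequality and (3), $N^{-1}\sum_i\mathbb E\bar q(z_i')\to0$.

For large $n$, the average of $\bar q(z_i')$ over $z_i'$ is at least $2^{-d}$ times the average of $q$ over $B(o_i,h/2)$. So in expectation the learner treats all but a vanishing fraction of $\bigcup_iB(o_i,h/2)$ in group 1. At least half of each such ball lies outside $B(z_i,h/4)$, and there $\tau\le-cu$. The expected regret is therefore at least $cuNh^d\asymp r^{1+\alpha}$. ∎
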